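\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\En}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\HH}{\mathcal H}

\title{Additive Energy and Maximum-Load Lower Bounds for\\ Binary Linear Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hash a set \(S\subseteq\F_2^u\) of \(n=2^\ell\) keys with a uniformly random
linear map \(h:\F_2^u\to\F_2^\ell\), and write \(\M(S,h)\) for the maximum load.
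Jaber, Kumar and Zuckerman, and then Bshouty, showed that on no key set is
\(\E[\M(S,h)]\) much larger than under fully independent hashing. We ask on
which key sets it can be \emph{smaller}, and by how much.

Let \(\En(S)\) be the number of solutions of \(a+b+c+d=0\) in \(S\), put
\(k=\lfloor 3n^3/\En(S)\rfloor\), and let \(M_k\) be the maximum load of \(k\)
keys placed independently in \(k\) bins. We prove that, as \(k\to\infty\),
uniformly in \(n\), \(S\) and \(T\),
\[
 \Pr[\M(S,h)\ge T]\ge\Pr[M_k\ge T]-o(1),
 \qquad
 \E[\M(S,h)]\ge\E[M_k]-o(1).
\]
Whenever \(k\le n\) is a power of two, there is a key set attaining both bounds
up to \(o(1)\).

We also prove an inverse theorem. If \(\M(S,h)<T\) with probability at least
\(1/2\), then for every \(0<\eta\le1\), all but \(\eta n\) keys lie in
\((T/\eta)^{O(T)}\) affine subspaces of size at most \(n\).

Finally, let \(S\) be any Sidon set, or a Hamming ball of fixed relative radius
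below \(1/2\), hashed into \(\Theta(|S|)\) bins. Then the maximum load agrees
with the fully independent one up to \(o(1)\), both in total variation and in
expectation. For Hamming balls this determines the distribution of the list size
of a random binary linear code whose redundancy is within a constant number of
bits of the Hamming bound.
\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

The usual benchmark for a hash family is a fully independent function, and the
usual goal is to lose little against it. Linear hashing can also beat this
benchmark. If the keys form a subspace with as many elements as there are bins,
then the maximum load is the number of keys in the kernel, and its expectation
is less than \(2\). This note asks how much additive structure such a gain
requires.

Let \(n=2^\ell\), and let \(h:\F_2^u\to\F_2^\ell\) be a uniformly random linear
map. Given a set \(S\subseteq\F_2^u\) of \emph{keys}, the \emph{buckets} are the
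sets \(h^{-1}(y)\cap S\), and
\[
 \M(S,h):=\max_{y\in\F_2^\ell}|h^{-1}(y)\cap S|.
\]
We write \(m=|S|\) and \(\lambda=m/n\), and \(\log\) denotes the binary
logarithm. The maximum load of \(m\) keys placed independently and uniformly in
\(n\) bins is \(M_{m,n}\), and \(M_k:=M_{k,k}\) for any positive integer \(k\).

We measure structure by the \emph{additive energy} and its normalized inverse,
\[
 \En(S):=|\{(a,b,c,d)\in S^4:a+b+c+d=0\}|,
 \qquad
 K=K(S):=\frac{m^3}{\En(S)}.
\]
Affine subspaces have \(K=1\). At the other extreme are the \emph{Sidon sets},
in which no four distinct keys sum to zero. They have \(\En(S)=3m^2-2m\), so
\(K\) is about \(m/3\). In all cases \(1\le K\le m\).

\subsection{Known bounds on the maximum load}

Take \(m=n\). Alon, Dietzfelbinger, Miltersen, Petrank and
Tardos~\cite{ADMPT99} bounded the expected maximum load by
\(O(\log n\log\log n)\). Jaber, Kumar and Zuckerman~\cite{JKZ25} reached the
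order \(\log n/\log\log n\), and Bshouty~\cite{Bsh26} refined their argument to
\begin{equation}\label{eq:bshouty}
 \E[\M(S,h)]\le
 \left(1+(1+o(1))\frac{\log\log\log n}{\log\log n}\right)
 \frac{\log n}{\log\log n}.
\end{equation}
The right-hand side is also the expansion of \(\E[M_n]\). For \(m\) much larger
than \(n\), two-sided bounds on all loads appear in~\cite{DD24,JKZ25,Lun26}.

The lower bounds that accompany these results show that \emph{some} key set is
hard~\cite{ADMPT99,CRSW13,Lun26}. Other work treats \emph{random} keys. Chung,
Mitzenmacher and Vadhan~\cite{CMV13} showed that universal hashing imitates
full independence when each key has enough conditional entropy. For linear maps
and random keys, Saks, Srinivasan and Valieva~\cite{SSV26} obtained the fully
independent upper tail by controlling the rank defect of tuples of keys. We know
of no earlier lower bound for an arbitrary fixed key set in terms of its
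additive structure.

\subsection{Our result: a lower bound for every key set}

Let \(m=n\) and \(k=\lfloor3K\rfloor\). Our main result,
Theorem~\ref{thm:main}, says that linear hashing on \(S\) does asymptotically no
better than fully independent hashing of \(k\) keys into \(k\) bins. As
\(K\to\infty\), uniformly in \(n\), \(S\) and \(T\),
\[
 \Pr[\M(S,h)\ge T]\ge\Pr[M_k\ge T]-o(1),
 \qquad
 \E[\M(S,h)]\ge\E[M_k]-o(1).
\]
Here \(K\) may grow arbitrarily slowly with \(n\). When \(k\) is a power of two,
a union of \(k\) independent cosets of one subspace attains both bounds up to
\(o(1)\).

For example, \(\En(S)\le n^{3-\alpha}\) with fixed \(\alpha>0\) forces an
expected maximum load of at least \((\alpha-o(1))\log n/\log\log n\). If
\(\En(S)\le n^{2+O(1/\log\log n)}\), then \eqref{eq:bshouty} is an equality,
including its second-order term.

\subsection{The structure of key sets with small maximum load}

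A simpler argument gives a bound with no asymptotic assumption. For \(m\le n\)
and every integer \(T\ge2\), Theorem~\ref{thm:crude} states that
\[
 \Pr[\M(S,h)<T]\le\frac{(CT/\lambda)^T}{K},
\]
where \(C\) is an absolute constant. Together with the theorem of Gowers, Green,
Manners and Tao~\cite{GGMT25}, this gives the inverse theorem stated in the
abstract (Corollary~\ref{cor:inverse}).

In particular, let \(m=n\). If the expected maximum load is bounded, then
\(99\%\) of the keys lie in a bounded number of affine subspaces of size at most
\(n\). If it is \(o(\log n/\log\log n)\), then \(n^{o(1)}\) such subspaces cover
all but \(o(n)\) keys.

\subsection{Sidon sets and Hamming balls}

For some key sets we determine the whole distribution. Suppose that \(\lambda\)
stays between two positive constants. If \(S\) is a Sidon set, or a Hamming ball
of radius \(pu\) with fixed \(0<p<1/2\), then
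\[
 d_{\mathrm{TV}}\bigl(\M(S,h),M_{m,n}\bigr)\to0,
 \qquad
 \E[\M(S,h)]-\E[M_{m,n}]\to0
\]
as \(n\to\infty\) (Theorem~\ref{thm:universal} and Corollary~\ref{cor:ball}).
So it is enough to exclude relations among four keys, although the largest
bucket has about \(\log n/\log\log n\) keys and longer relations may be
plentiful. The Sidon set \(\{(x,x^3):x\in\F_{2^\ell}\}\), for instance, has
\(n\) keys in a space of dimension only \(2\log n\).

For a Hamming ball, \(\M(S,h)\) is the list size of the random linear code
\(\ker h\). At rate \(\varepsilon\) below capacity, this list size is of order
\(1/\varepsilon\)~\cite{GHK11,LW18,GLMRSW22}; see~\cite{Sil26,YZ26} for recent
work over general alphabets. Our result concerns the endpoint where the code is
dense enough that an average ball contains \(\Theta(1)\) codewords.

\subsection{The method and its sources}

Bshouty~\cite{Bsh26} bounds the load of one bucket from above through the first
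moment of the number of independent tuples in it. We use higher moments of a
similar count, taken over all buckets. These moments are governed by the number
of keys in the affine hull of a few random keys. Guruswami, H{\aa}stad and
Kopparty~\cite{GHK11} bounded such a quantity for Hamming balls by finding
increasing chains. We reuse their chain construction with additive energy as the
only input, and we remove a union bound over the ambient space from their
counting. A second-moment lower bound for Hamming balls below capacity appears
in~\cite{GLMRSW22}.

The sharp bound needs a further step. We show that the only significant
dependence between heavy buckets is that one may be an exact translate of
another. A typical bucket has at most about \(n/(3K)\) translates, so one should
expect the behavior of at least \(3K\) independent bins. We make this precise by
keeping at most one candidate bucket from each translation class and applying a
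sieve. The step follows the idea of Poisson clumping~\cite{Ald89}, and the
resulting bound has the shape of Janson's inequality~\cite{Jan90}.

\subsection{Organization}

Section~\ref{sec:inverse} contains the affine-hull estimates, the inverse
theorem and the matching example. Section~\ref{sec:sharp} proves the sharp lower
bound and treats Sidon sets. Three counting lemmas used there are proved in
Appendix~\ref{app:lemmas}. Appendix~\ref{app:ball} treats Hamming balls.

\section{An inverse theorem for small maximum load}\label{sec:inverse}

We first show that, when \(K\) is large, the affine hull of a random tuple of
keys rarely contains many other keys. A second-moment argument then produces a
heavy bucket. The section ends with the example that limits all of our lower
bounds.

\subsection{Keys in the affine hull of a random tuple}

For \(w\in\F_2^u\), define
\[
 r(w):=\frac{|S\cap(S+w)|}{m},
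 \qquad\text{so that}\qquad
 \sum_w r(w)=m,\qquad \sum_w r(w)^2=\frac mK.
\]
For \(z=(z_1,\dots,z_d)\in S^d\) and \(I\subseteq[d]\), put
\(z_I:=\sum_{i\in I}z_i\), and let
\[
 \I(z):=\{I\subseteq[d]:|I|\text{ is odd},\ |I|\ge3,\ z_I\in S\},
 \qquad N(z):=|\I(z)|.
\]
Apart from the entries of \(z\), the affine hull of \(z\) contains at most
\(N(z)\) keys. Appending entries to \(z\) cannot decrease \(N(z)\). Whenever
\(z\) is random, it is uniform in \(S^d\).

\begin{lemma}[Sums of random keys]\label{lem:sums}
For every \(v\in\F_2^u\), the following hold.
\begin{enumerate}[label=(\alph*)]
\item \(\Pr[z_1+z_2+v\in S]\le K^{-1/2}\).
\item If \(|I|\ge4\), then \(\Pr[z_I=v]\le1/(mK)\).
\item \(\Pr[z\text{ is affinely dependent or }N(z)\ge1]\le2^d/K\).
\end{enumerate}
\end{lemma}

\begin{proof}
We have \(\Pr[z_1+z_2=w]=r(w)/m\). By Cauchy--Schwarz,
\[
 \frac1m\sum_{x\in S}r(x+v)\le\frac1m\sqrt{m\cdot\frac mK}=K^{-1/2},
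 \qquad
 \frac1{m^2}\sum_w r(w)r(w+v)\le\frac1{mK}.
\]
These are (a) and the case \(|I|=4\) of (b). For larger \(I\), condition on all
but four of its entries.

For (c), let \(z'\) be one more random key. If \(|I|\ge3\) is odd, then
\(\Pr[z_I\in S]=m\Pr[z_I+z'=0]\le1/K\). If \(I\) is nonempty and of even size,
then \(\Pr[z_I=0]\le1/m\le1/K\). Now sum over \(I\).
\end{proof}

We say that \(z\) \emph{avoids} a set \(P\) if \(z_I\notin P\) for every
nonempty \(I\) of even size.

\begin{lemma}[Many keys in the hull]\label{lem:chain}
Let \(s\ge0\) be an integer, let \(0<\rho<1\), and let \(P=\{w:r(w)>\rho\}\).
\begin{enumerate}[label=(\alph*)]
\item \(\Pr[N(z)>4^s(d+1)]\le2^{(s+2)d}K^{-s/2}\).
\item \(\Pr[N(z)>2^s\text{ and }z\text{ avoids }P]\le2^{(s+2)d}\rho^s\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(c=2\) in (a) and \(c=1\) in (b). A family of sets \emph{shatters} \(B\) if
every subset of \(B\) is the intersection of \(B\) with some member. By the
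Sauer--Shelah lemma, any family of more than \(d+1\) subsets of \([d]\) shatters
a pair. Any two distinct subsets shatter a singleton.

Suppose that \(z\) belongs to the event in question. We build a chain as
in~\cite[Lemma~5]{GHK11}. Start with \(\I_0=\I(z)\). For \(i=0,\dots,s\), choose
a \(c\)-element block \(B_i\) shattered by \(\I_i\). Let \(\I_{i+1}\) consist of
the members of \(\I_i\) having the most frequent intersection with \(B_i\), and
let \(I_i\in\I_i\) have the complementary intersection. Since
\(|\I_{i+1}|\ge2^{-c}|\I_i|\), all \(s+1\) steps are possible. Finally choose
\(J\in\I_{s+1}\). The members of \(\I_i\) agree on \(B_0,\dots,B_{i-1}\). Hence
the blocks are disjoint, and
\begin{equation}\label{eq:chain}
 B_i\subseteq I_i\triangle J,
 \qquad
 (I_i\triangle J)\cap(B_0\cup\dots\cup B_{i-1})=\emptyset.
\end{equation}

At most \(2^{(s+2)d}\) sequences \((J,I_0,\dots,I_s)\) can arise. Fix one of
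them, together with disjoint blocks satisfying \eqref{eq:chain}. We count the
tuples with \(z_J,z_{I_0},\dots,z_{I_s}\in S\), which in case (b) must also
avoid \(P\).

Order the indices by listing first those outside all blocks, and then
\(B_s,B_{s-1},\dots,B_0\). Choose the value \(v=z_J\in S\), in \(m\) ways, and
then choose the entries of \(z\) in this order. The entry at the last index of
\(J\) is forced, which compensates for the choice of \(v\). At least \(s\)
blocks do not contain that index. When such a block \(B_i\) is reached,
\eqref{eq:chain} gives
\[
 z_{I_i}=v+z_{I_i\triangle J}=z_{B_i}+w,
\]
where \(w\) is already determined.

In case (a), Lemma~\ref{lem:sums}(a) leaves at most \(m^2K^{-1/2}\) choices for
the block. In case (b), \(w=z_{I_i\triangle B_i}\), and \(I_i\triangle B_i\) is
nonempty and of even size. So only \(w\notin P\) needs to be counted, and then
there are at most \(\rho m\) choices. The number of tuples is thus at most
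\(m^dK^{-s/2}\) in case (a) and \(m^d\rho^s\) in case (b).
\end{proof}

\begin{corollary}[Moments]\label{cor:moments}
If \(K\ge2^{8d}\) and \(1\le j\le d\), then \(\E[N(z)^j]\le2^{13d}d^j/K\).
\end{corollary}

\begin{proof}
Split the range of \(N(z)\) at the points \(4^s(d+1)\), \(s\ge2\), and use
\(d+1\le2d\). Lemmas~\ref{lem:sums}(c) and~\ref{lem:chain}(a) give
\[
\begin{aligned}
 \E[N(z)^j]
 &\le(32d)^j\frac{2^d}K+\sum_{s\ge2}(2^{2s+3}d)^j\,2^{(s+2)d}K^{-s/2}\\
 &\le d^j\Bigl(\frac{2^{6d}}K+2^{5d}\sum_{s\ge2}(2^{3d}K^{-1/2})^s\Bigr).
\end{aligned}
\]
The last series has ratio at most \(1/2\), so its sum is at most \(2^{6d+1}/K\).
\end{proof}

\subsection{The lower tail and the covering theorem}

For a set or tuple \(A\) of keys, let \(W_A\) be the linear span of its pairwise
differences. The map \(h\) is constant on \(A\) exactly when it vanishes on
\(W_A\). It vanishes on a given subspace \(W\) with probability \(n^{-\dim W}\).

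\begin{theorem}[Lower tail for \(m\le n\) keys]\label{thm:crude}
Let \(1\le m\le n\), and let \(T\ge2\) be an integer. Then, with \(C=2^{29}\),
\[
 \Pr[\M(S,h)<T]\le\frac{(CT/\lambda)^T}{K}.
\]
\end{theorem}

\begin{proof}
We may assume \(K\ge2^{16T}\), since otherwise the bound exceeds \(1\). Let
\(X\) count the affinely independent tuples in \(S^T\) on which \(h\) is
constant, and put \(L=m^Tn^{1-T}\). By Lemma~\ref{lem:sums}(c),
\(\E[X]\ge(1-2^T/K)L\).

Let \(x\) and \(y\) be two affinely independent \(T\)-tuples, and write
\(\dim(W_x+W_y)=2T-2-j\), where \(0\le j<T\). Some subtuple \(y'\) of length
\(T-j\) is an affine basis for the image of \(y\) modulo \(W_x\). Each remaining
entry of \(y\) is the sum of an odd number of entries of \(y'\) and an even
number of entries of \(x\). It differs from every entry of \(y'\), so this sum
has at least three terms. Given \(x\), \(y'\) and the positions of \(y'\) in
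\(y\), there are therefore at most \(N(x,y')^j\) choices for \(y\). Hence
\[
 \E[X^2]\le\sum_{j=0}^{T-1}\binom Tj m^{2T-j}\,\E[N(x,y')^j]\,n^{-(2T-2-j)}
 =L^2\sum_{j=0}^{T-1}\binom Tj\lambda^{-j}\,\E[N(x,y')^j],
\]
where \((x,y')\) is uniform in \(S^{2T-j}\). The term \(j=0\) of the last sum is
\(1\). By Corollary~\ref{cor:moments} with \(d=2T\), the other terms add up to
at most
\[
 \beta:=(2/\lambda)^T\,2^{26T}(2T)^T/K=(2^{28}T/\lambda)^T/K.
\]
Since \(X>0\) implies \(\M(S,h)\ge T\), Cauchy--Schwarz gives
\[
 \Pr[\M(S,h)<T]\le1-\frac{\E[X]^2}{\E[X^2]}
 \le1-\frac{(1-2^T/K)^2}{1+\beta}\le\frac{2^{T+1}}K+\beta\le2\beta.\qedhere
\]
\end{proof}

We combine this with two results from additive combinatorics. The
Balog--Szemer\'edi--Gowers theorem (see~\cite[Section~2.5]{TV06}) says that if
\(K(A)\le K_0\) with \(K_0\ge2\), then some \(A'\subseteq A\) has
\(|A'|\ge K_0^{-O(1)}|A|\) and \(|A'+A'|\le K_0^{O(1)}|A'|\). The theorem
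of~\cite{GGMT25} says that a set \(A'\subseteq\F_2^u\) with
\(|A'+A'|\le L|A'|\) is covered by at most \(2L^{12}\) cosets of a subspace of
size at most \(|A'|\).

\begin{corollary}[Inverse theorem]\label{cor:inverse}
There is an absolute constant \(C'\) with the following property. Let \(|S|=n\),
let \(T\ge2\) be an integer, and suppose that \(\Pr[\M(S,h)<T]\ge1/2\). Then,
for every \(0<\eta\le1\), all but at most \(\eta n\) keys lie in a union of at
most \((T/\eta)^{C'T}\) affine subspaces, each of size at most \(n\).
\end{corollary}

\begin{proof}
Let \(A\subseteq S\) have more than \(\eta n\) keys. Since
\(\M(A,h)\le\M(S,h)\), Theorem~\ref{thm:crude} gives
\(K(A)\le K_0:=2(CT/\eta)^T\). By the two results above, some affine subspace of
size at most \(n\) contains at least \(K_0^{-O(1)}\eta n\) keys of \(A\). Start
with \(A=S\), remove these keys, and repeat while more than \(\eta n\) keys
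remain. There are at most \(K_0^{O(1)}/\eta=(T/\eta)^{O(T)}\) rounds.
\end{proof}

\subsection{A matching example}

A union of independent cosets of a subspace reproduces fully independent hashing
on a smaller scale.

\begin{proposition}[Unions of cosets]\label{prop:example}
Let \(k\) be a power of two with \(4\le k\le n\). Let \(W\) be a subspace of
size \(n/k\), let \(e_1,\dots,e_k\) be linearly independent modulo \(W\), and
let \(S=\bigcup_i(W+e_i)\). Then \(|S|=n\), \(\lfloor3K(S)\rfloor=k\), and
\[
 d_{\mathrm{TV}}\bigl(\M(S,h),M_k\bigr)\le\frac1k,
 \qquad
 \E[\M(S,h)]\le\Bigl(1+\frac1k\Bigr)\E[M_k].
\]
\end{proposition}

\begin{proof}
We have \(\En(S)=|W|^3(3k^2-2k)\), so \(3K=k+2k/(3k-2)\), whose integer part is
\(k\).

Condition on \(h|_W\), and let \(b=|W\cap\ker h|\). The subspace \(h(W)\) has
\(bk\) cosets. Each \(W+e_i\) is mapped \(b\)-to-one onto one of them, and these
\(k\) images are independent and uniform. Thus \(\M(S,h)\) is distributed as
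\(bM_{k,bk}\). Now \(\E[b-1]=(|W|-1)/n\le1/k\), so \(\Pr[b\ne1]\le1/k\). Also
\(\E[M_{k,bk}]\le\E[M_k]\), as one sees by merging bins in groups of \(b\). Both
claims follow.
\end{proof}

\begin{remark}[The number of subspaces]
For \(\eta=1/2\), the bound \(T^{O(T)}\) in Corollary~\ref{cor:inverse} has the
right form. Take \(T\) large, \(n\ge T!\), and \(T!/8<k\le T!/4\) in the
example. Then \(\Pr[\M(S,h)\ge T]\le1/k+k/T!\le1/2\). An affine subspace that
meets \(j\) of the cosets meets each in the same number \(f\le n/k\) of points,
and has size at least \(2^{j-1}f\). If its size is at most \(n\), it contains
\(jf\le(1+\log k)n/k\) keys. Covering half of \(S\) therefore requires
\(T^{(1-o(1))T}\) such subspaces.
\end{remark}

\section{The sharp maximum-load lower bound}\label{sec:sharp}

For \(m=n\), Theorem~\ref{thm:crude} finds a bucket of size \(T\) once \(K\)
exceeds \(2^{O(T)}T!\), whereas the example has its threshold at \(K\) of order
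\(T!\). In this section we close the gap. We state three counting lemmas, derive
a Poisson bound from them, and express that bound through the energy. Summing
over thresholds then gives the expectation.

\subsection{The counting framework}

Consider a sequence of triples \((S,n,T)\), with \(T\) an integer, satisfying
two assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item The ratio \(\lambda\) stays between two positive constants,
\(T\to\infty\), and \(T^T\le K^{O(1)}\).
\item For some constant \(0<\delta\le1/8\), the set
\(P:=\{w:r(w)>K^{-\delta}\}\) satisfies \(T^T|P|/m\le K^{1/4+o(1)}\).
\end{enumerate}
Assumption (A1) and the identity \(\sum_wr(w)^2=m/K\) give
\begin{equation}\label{eq:basic}
 2^{O(T)}=K^{o(1)},
 \qquad
 |P|/m\le K^{2\delta-1}\le K^{-3/4}.
\end{equation}
In particular, every fixed negative power of \(K\) is \(O(T^{-2})\). Define
\[
 \Lambda:=\frac{n\lambda^T}{T!},
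 \qquad
 \mu:=e^{-\lambda}\Lambda,
 \qquad
 \sigma:=\sum_wr(w)^{T/4}\ge1.
\]
Under full independence, about \(\mu\) buckets have size \(T\) on average. Since
\(m\ge K\), we have
\((1-O(T^{-2}))\Lambda\le\binom mTn^{1-T}\le\Lambda\).

Call \(z\in S^d\) \emph{paired} if there are distinct indices \(a,b\) such that
\(z_a+z_b\in P\) and every member of \(\I(z)\) has the form \(\{a,b,i\}\). All
extra keys in the hull are then translates of entries of \(z\) by a single
vector, and \(N(z)\le d-2\). The first lemma says that other ways of obtaining
extra keys are negligible.

\begin{lemma}[One direction accounts for the extra keys]\label{lem:paired}
Assume (A1) and (A2). Uniformly for \(d=O(T)\) and \(1\le j\le T\),
\[
 \Pr\bigl[N(z)\ge j,\text{ and either }j\le T/2\text{ or }z\text{ is not paired}\bigr]
 \le T^{-j}K^{-\delta+o(1)}.
\]
\end{lemma}

A family \(A_1,\dots,A_q\) of \(T\)-element subsets of \(S\) is \emph{free} if
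\[
 \dim(W_{A_1}+\dots+W_{A_q})=q(T-1).
\]
The empty family is free, and so is every subfamily of a free family. No member
of a free family is a translate of another. Let \(p(A_1,\dots,A_q)\) be the
probability that all the \(A_i\) are buckets if the family is free, and \(0\)
otherwise.

\begin{lemma}[Free families]\label{lem:free}
Assume (A1), and fix \(q\ge1\). For independent uniformly random \(T\)-element
subsets \(A_1,\dots,A_q\) of \(S\),
\[
 \E\,\bigl|n^{q(T-1)}p(A_1,\dots,A_q)-e^{-q\lambda}\bigr|=O(T^{-2}).
\]
\end{lemma}

\begin{lemma}[Dependence other than translation]\label{lem:overlap}
Assume (A1) and (A2), and fix \(q\ge0\). Let \(R_q\) count the tuples
\((A_1,\dots,A_q,A)\) of buckets of size \(T\) such that \(A_1,\dots,A_q\) is
free, \(A_1,\dots,A_q,A\) is not free, and \(A\) is not a translate of any
\(A_i\). Then
\[
 \E[R_q]\le K^{-\delta+o(1)}\Lambda^{q+1}+q\cdot O(\sigma\Lambda^q/T).
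\]
\end{lemma}

The three proofs are in Appendix~\ref{app:lemmas}. Translates are controlled by
\(\sigma\). For a \(T\)-element set \(A\subseteq S\), let \(c(A)\) be the number
of translates of \(A\) contained in \(S\), including \(A\) itself. Since
\(A+w\subseteq S\) means \(A\subseteq S\cap(S+w)\),
\begin{equation}\label{eq:translates}
 \sum_Ac(A)\le\sum_w\binom{r(w)m}{T}\le\binom mT\sum_wr(w)^T\le\sigma\binom mT.
\end{equation}

\subsection{A Poisson bound for heavy buckets}

\begin{proposition}[Heavy buckets]\label{prop:poisson}
Under (A1) and (A2), the following hold.
\begin{enumerate}[label=(\alph*)]
\item \(\Pr[\M(S,h)<T]=O(\sigma/\mu+T^{-2})\).
\item \(\Pr[\M(S,h)<T]\le e^{-\mu/\sigma}+o(1)\).
\item The expected number of buckets with at least \(T\) keys is
\((1+o(1))\mu\).
\item If \(\sigma\to1\), then \(\Pr[\M(S,h)<T]=e^{-\mu}+o(1)\).
\end{enumerate}
\end{proposition}

\begin{proof}
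(a) Let \(X\) count the affinely independent buckets of size \(T\). By
Lemma~\ref{lem:free}, \(\E[X]=(1+O(T^{-2}))\mu\). The ordered pairs counted by
\(X^2\) are of three kinds. Free pairs contribute \((1+O(T^{-2}))\mu^2\) to
\(\E[X^2]\), again by Lemma~\ref{lem:free}. Pairs of translates, including equal
pairs, contribute at most \(n^{1-T}\sum_Ac(A)\le\sigma\Lambda\). All other pairs
are counted by \(R_1\). Thus
\(\operatorname{Var}X=O(\sigma\mu+T^{-2}\mu^2)\), and Chebyshev's inequality
applies.

\medskip
(b) Passing to subsequences, we may assume that \(\mu/\sigma\) has a limit in
\([0,\infty]\). If the limit is \(0\), there is nothing to prove. Otherwise fix
a positive constant \(\kappa\) below the limit. It suffices to construct a
random family \(\HH\) of buckets of size \(T\) with
\begin{equation}\label{eq:thinned}
 \Pr[\HH=\emptyset]\to e^{-\kappa},
 \qquad
 \E|\HH|\ge\kappa-o(1).
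\end{equation}

Put \(\nu=\mu/\kappa\), so that \(\Lambda=O(\nu)\). For some constant
\(\varepsilon>0\), we eventually have \(\sigma\le(1-\varepsilon)\nu\). By
\eqref{eq:translates} and convexity, the average of
\(1/(c(A)+\varepsilon\nu)\) over all \(T\)-element sets \(A\subseteq S\) is at
least \(1/\nu\). Scaling down, we obtain weights \(\pi(A)\) with average exactly
\(1/\nu\) and
\[
 0\le\pi(A)\le\min\Bigl\{\frac1{c(A)},\frac1{\varepsilon\nu}\Bigr\}.
\]
The weights in a translation class add up to at most \(1\). So we can select at
most one set from each class, independently for different classes and
independently of \(h\), in such a way that \(A\) is selected with probability
\(\pi(A)\). Let \(\HH\) consist of the selected sets that are buckets.

Let \(X_q\) be the number of free \(q\)-element subfamilies of \(\HH\), so
\(X_0=1\). Members of a free family lie in different classes. For fixed
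\(q\ge1\), Lemma~\ref{lem:free} therefore gives
\[
\begin{aligned}
 q!\,\E[X_q]
 &=\sum_{A_1,\dots,A_q}\pi(A_1)\cdots\pi(A_q)\,p(A_1,\dots,A_q)\\
 &=\left(\binom mT\frac{e^{-\lambda}n^{1-T}}{\nu}\right)^{q}
 +O\left(\frac{\Lambda^q}{(\varepsilon\nu)^qT^2}\right)
 \longrightarrow\kappa^q.
\end{aligned}
\]
The case \(q=1\) gives the second part of \eqref{eq:thinned}.

Let \(Y_q\) count the pairs \((\mathcal F,A)\) in which
\(\mathcal F\subseteq\HH\) is free of size \(q\), \(A\in\HH\setminus\mathcal F\),
and \(\mathcal F\cup\{A\}\) is not free. These \(q+1\) sets lie in different
classes, because all of them were selected. By Lemma~\ref{lem:overlap} and
\(\sigma\le\nu\),
\[
 \E[Y_q]\le(\varepsilon\nu)^{-q-1}\E[R_q]\longrightarrow0.
\]

For every \(Q\ge1\), we claim that
\[
 \Bigl|\mathbf 1[\HH=\emptyset]-\sum_{q=0}^Q(-1)^qX_q\Bigr|
 \le X_Q+\sum_{q=0}^{Q-1}Y_q.
\]
If \(\HH\) is empty, the left side is zero. Otherwise fix \(A\in\HH\). In the
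alternating sum, each free family containing \(A\) cancels against the family
obtained by deleting \(A\). A family that remains does not contain \(A\), and it
either has size \(Q\) or ceases to be free when \(A\) is added. This proves the
claim. Taking expectations,
\[
 \limsup\Bigl|\Pr[\HH=\emptyset]-\sum_{q=0}^Q\frac{(-\kappa)^q}{q!}\Bigr|
 \le\frac{\kappa^Q}{Q!}.
\]
Letting \(Q\to\infty\) completes the proof of \eqref{eq:thinned}.

\medskip
(c) The expected number of buckets of size exactly \(T\) is
\(\E[X]+\E[R_0]=(1+o(1))\mu\). The expected number of buckets containing \(T+1\)
affinely independent keys is at most
\(\binom m{T+1}n^{-T}\le\lambda\Lambda/(T+1)=o(\mu)\).

Any other bucket with more than \(T\) keys has an affine basis of size
\(d=T+1-j\), for some \(1\le j\le T\). Each of the \(d!\) orderings \(z\) of
this basis has \(N(z)\ge j\). If \(z\) is paired, then \(j\le d-2\), and so
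\(j\le T/2\). By Lemma~\ref{lem:paired}, the expected number of these buckets is
at most
\[
 \sum_{j=1}^T\frac{n\lambda^{T+1-j}}{(T+1-j)!}\,T^{-j}K^{-\delta+o(1)}
 \le K^{-\delta+o(1)}\Lambda=o(\mu).
\]

\medskip
(d) We may assume that \(\mu\to\mu_0\in[0,\infty]\). The cases \(\mu_0=\infty\)
and \(\mu_0=0\) follow from (b) and (c). Otherwise take \(0<\kappa<\mu_0\). By
(c) and \eqref{eq:thinned}, the expected number of buckets outside \(\HH\) with
at least \(T\) keys is at most \(\mu_0-\kappa+o(1)\). Hence
\[
 \Pr[\M(S,h)<T]\ge e^{-\kappa}-(\mu_0-\kappa)-o(1).
\]
Let \(\kappa\to\mu_0\) and combine with (b).
\end{proof}

\subsection{From translates to additive energy}

For \(T\ge8\), the inequality \(r(w)\le1\) already gives \(\sigma\le m/K\). We
gain a factor of three because an additive quadruple splits into two pairs in
three ways.

\begin{lemma}[The factor three]\label{lem:three}
For \(T\ge8\),
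\[
 \sigma\le\Bigl(\frac13+\frac{16}K+2^{2-T/4}\Bigr)\frac mK.
\]
\end{lemma}

\begin{proof}
Let \(P_0=\{w:r(w)\ge1/2\}\), so \(|P_0|\le4m/K\). The vectors outside \(P_0\)
contribute at most \(2^{2-T/4}m/K\) to \(\sigma\).

Consider the \(m^3/K\) solutions of \(a+b+c+d=0\) in \(S\). Each of the
conditions \(a+b\in P_0\), \(a+c\in P_0\) and \(a+d\in P_0\) holds for exactly
\(m^2\sum_{w\in P_0}r(w)^2\) solutions. Any two of them hold together for at
most \(m|P_0|^2\) solutions. By inclusion--exclusion,
\[
 3m^2\sum_{w\in P_0}r(w)^2\le\frac{m^3}K+3m|P_0|^2.
\]
So \(P_0\) contributes at most \(m/(3K)+16m/K^2\) to \(\sigma\).
\end{proof}

We use two classical facts about fully independent hashing
(see~\cite{KSC78}). Uniformly over integers \(T\ge1\), as \(k\to\infty\),
\begin{equation}\label{eq:classical}
 \Pr[M_k\ge T]\le\frac k{T!},
 \qquad
 \Pr[M_k<T]=\exp\Bigl(-\frac k{e\,T!}\Bigr)+o(1).
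\end{equation}
The first is a union bound. The second follows by comparing with Poisson numbers
of keys of means \(k\pm k^{2/3}\), for which the loads are independent.

\begin{theorem}[Sharp comparison]\label{thm:main}
Let \(S\subseteq\F_2^u\) have size \(n=2^\ell\), and let
\(k=\lfloor3K(S)\rfloor\). As \(K(S)\to\infty\), uniformly in \(u\), \(\ell\),
\(S\) and \(T\),
\[
 \Pr[\M(S,h)\ge T]\ge\Pr[M_k\ge T]-o(1),
 \qquad
 \E[\M(S,h)]\ge\E[M_k]-o(1).
\]
\end{theorem}

\begin{proof}
Both statements follow once we show that, along every sequence of key sets with
\(K\to\infty\),
\begin{equation}\label{eq:sum}
 \sum_{T\ge1}\max\bigl\{0,\ \Pr[M_k\ge T]-\Pr[\M(S,h)\ge T]\bigr\}\to0.
\end{equation}
Let \(t\) be the least positive integer with \(t!\ge K\).

For \(t-3\le T\le t\), we have \(T^T\le e^tt!\le e^ttK=K^{1+o(1)}\). So (A1)
holds, and (A2) holds with \(\delta=1/8\) because \(|P|/m\le K^{-3/4}\). By
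Lemma~\ref{lem:three},
\[
 \frac\mu\sigma\ge(1-o(1))\frac k{e\,T!}.
\]
Proposition~\ref{prop:poisson}(b) and \eqref{eq:classical} show that these four
terms of \eqref{eq:sum} tend to zero.

Since \((t-1)!<K\), Proposition~\ref{prop:poisson}(a) gives
\[
 \Pr[\M(S,h)<t-3]=O\bigl((t-3)!/K+t^{-2}\bigr)=O(t^{-2}).
\]
Hence the terms with \(T<t-3\) add up to \(O(1/t)\). The terms with \(T>t\) add
up to at most \(\sum_{T>t}k/T!=O(1/t)\).
\end{proof}

Since \(\E[M_k]=o(k)\), Proposition~\ref{prop:example} shows that both
inequalities are attained up to \(o(1)\) when \(k\) is a power of two.

\subsection{Agreement with fully independent hashing}

When \(\sigma\to1\), a typical heavy bucket has no other translate inside \(S\),
and the estimate becomes two-sided.

\begin{theorem}[The fully independent law]\label{thm:universal}
Let \(n=2^\ell\to\infty\), with \(\lambda\) between two positive constants.
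Suppose that there are constants \(\alpha>0\) and \(j\ge1\) such that, for large
\(n\),
\begin{equation}\label{eq:universal}
 K\ge n^\alpha,
 \qquad
 \sum_wr(w)^j\le K^{1/8},
 \qquad
 \sum_{w\ne0}r(w)^{\sqrt\ell}=o(1).
\end{equation}
Then
\[
 d_{\mathrm{TV}}\bigl(\M(S,h),M_{m,n}\bigr)\to0,
 \qquad
 \E[\M(S,h)]-\E[M_{m,n}]\to0.
\]
Every sequence of Sidon sets with \(m=\Theta(n)\) satisfies
\eqref{eq:universal}.
\end{theorem}

\begin{proof}
A Sidon set has \(K\ge m/3\), \(\sum_wr(w)^2\le3\), and \(r(w)\le2/m\) for
\(w\ne0\). This gives \eqref{eq:universal} with \(j=2\).

Now assume \eqref{eq:universal}. Let \(t\) be the least positive integer with
\(n\lambda^t/t!\le1\), so that \(t\sim\ell/\log\ell\). Let \(|T-t|\le3\). Then
\(T^T=2^{O(T)}m=mK^{o(1)}\), and (A1) holds. With \(\delta=1/(8j)\), we have
\(|P|\le K^{\delta j}\sum_wr(w)^j\le K^{1/4}\), which gives (A2). Also
\(\sigma\to1\), since \(T/4\ge\sqrt\ell\) for large \(\ell\). By parts (d), (a)
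and (c) of Proposition~\ref{prop:poisson},
\begin{gather*}
 \Pr[\M(S,h)<T]=\exp\bigl(-ne^{-\lambda}\lambda^T/T!\bigr)+o(1)
 \qquad(|T-t|\le3),\\
 \Pr[\M(S,h)<t-3]=O(t^{-2}),
 \qquad
 \Pr[\M(S,h)\ge t+3]=O(t^{-3}).
\end{gather*}

For the far tail we use~\cite[Theorem~3]{JKZ25}, after appending zero
coordinates if necessary so that \(u\ge\ell\). For \(m\le\frac12n\log n\) and
\(R\ge6\), it states that
\[
 \Pr\Bigl[\M(S,h)\ge\frac{R\log n}{\log((n\log n)/m)}\Bigr]\le\frac{49}{(R-2)^2}.
\]
In our setting this gives \(\Pr[\M(S,h)\ge T]=O(t^2/T^2)\) for all \(T\ge1\).
Therefore
\[
 \sum_{1\le T<t-3}\Pr[\M(S,h)<T]+\sum_{T>t+3}\Pr[\M(S,h)\ge T]
 \le O(t^{-1})+\sum_{T\ge1}O\bigl(\min\{t^{-3},t^2/T^2\}\bigr),
\]
which is \(O(t^{-1/2})\).

All of these estimates also apply to \(M_{m,n}\). Indeed, it is the maximum load
of linear hashing on \(m\) linearly independent keys, and such keys form a Sidon
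set. Hence
\[
 \sum_{T\ge1}\bigl|\Pr[\M(S,h)\ge T]-\Pr[M_{m,n}\ge T]\bigr|\to0.
\]
This sum bounds both the total variation distance and the difference of the
expectations.
\end{proof}

\section{Conclusion}

Additive energy limits what binary linear hashing can gain over full
independence. With \(n\) keys and \(n\) bins, and as \(K\to\infty\),
\[
 \E[\M(S,h)]\ge\E[M_{\lfloor3K\rfloor}]-o(1).
\]
Unions of cosets attain this bound when \(\lfloor3K\rfloor\) is a power of two.
A gain by an unbounded factor forces almost all keys into \(n^{o(1)}\) affine
subspaces of size at most \(n\). On Sidon sets and Hamming balls, at constant
average load, the two schemes have asymptotically the same maximum load.

We have not shown that the bound is attained up to \(o(1)\) when
\(\lfloor3K\rfloor\) is far from a power of two. Also, the inverse theorem gives
a necessary condition for small maximum load, and we do not claim a converse.

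\newpage
\appendix

\section{Counting lemmas}\label{app:lemmas}

This appendix proves the three lemmas stated in Section~\ref{sec:sharp}. By
\eqref{eq:basic}, factors of size \(2^{O(T)}\) can be absorbed into
\(K^{o(1)}\), and we do so throughout.

\subsection{Paired tuples}

\begin{proof}[Proof of Lemma~\ref{lem:paired}]
We split the event into three parts.

First suppose that \(z\) avoids \(P\) and \(N(z)\ge j\). For \(j\le2\),
Lemma~\ref{lem:sums}(c) suffices. For \(j\ge3\), choose \(s\ge1\) with
\(2^s<j\le2^{s+1}\). Then \(T^j\le e^Tj!\le e^T2^{2sT}\). By
Lemma~\ref{lem:chain}(b), \(T^j\) times the probability of this part is at most
\[
 e^T2^{2sT}2^{(s+2)d}K^{-\delta s}
 \le e^T\bigl(2^{2T+3d}K^{-\delta}\bigr)^s\le K^{-\delta+o(1)}.
\]

Next suppose that \(z\) does not avoid \(P\) and is not paired. One possibility
is that \(z_I\in P\) for some \(I\) with \(|I|\ge4\). By
Lemma~\ref{lem:sums}(b), this has probability at most \(2^d|P|/(mK)\). Otherwise
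\(z_a+z_b\in P\) for some \(a\ne b\). Since \(z\) is not paired, some
\(I\in\I(z)\) is not of the form \(\{a,b,i\}\). As \(|I|\ge3\), it has two
indices outside \(\{a,b\}\). Fix \(a\), \(b\) and \(I\), and expose those two
entries last. The event \(z_a+z_b\in P\) has probability at most \(|P|/m\), and
by Lemma~\ref{lem:sums}(a) the event \(z_I\in S\) then has conditional
probability at most \(K^{-1/2}\). In total, this part has probability at most
\[
 (1+d^2)2^dK^{-1/2}\frac{|P|}m\le T^{-T}K^{-1/4+o(1)},
\]
by (A2).

Finally suppose that \(z\) is paired and \(j\le T/2\). The probability is at
most \(d^2|P|/m\). By (A2) and \eqref{eq:basic},
\[
 T^j\frac{|P|}m
 \le\Bigl(T^T\frac{|P|}m\Bigr)^{1/2}\Bigl(\frac{|P|}m\Bigr)^{1/2}
 \le K^{1/8-3/8+o(1)}.
\]
Since \(\delta\le1/8\), each of the three parts satisfies the required bound.
\end{proof}

\subsection{Free families of buckets}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
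Add an independent uniform constant to \(h\). This does not change the buckets,
and the values of \(h\) at affinely independent points become independent and
uniform.

Let \(x\) be uniform in \(S^{qT}\), and cut it into \(q\) blocks of length
\(T\). Conditioned on having distinct entries, the blocks give independent
uniform sets \(A_1,\dots,A_q\). The quantity to be averaged is at most \(1\),
and \(x\) is affinely dependent with probability at most \(K^{-1+o(1)}\). So it
is enough to bound the contribution of affinely independent \(x\).

Fix such an \(x\). Its blocks form a free family. Condition on \(h\) being
constant on each block, an event of probability \(n^{-q(T-1)}\). The \(q\)
values are distinct except with conditional probability \(O(1/n)\). Condition
further on any distinct values \(b_1,\dots,b_q\), and let \(Y\) count the keys
outside \(x\) that are mapped into \(\{b_1,\dots,b_q\}\). All the blocks are
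buckets exactly when \(Y=0\).

Let \(D=\lfloor\sqrt T\rfloor\) and \(1\le j\le D\). The falling factorial
\((Y)_j\) counts the \(j\)-tuples \(y\) of distinct keys outside \(x\) that are
mapped into \(\{b_1,\dots,b_q\}\). If \((x,y)\) is affinely independent, then
\(y\) is counted with probability \((q/n)^j\). Otherwise, for some \(i\ge1\), a
subtuple \(y'\) of length \(j-i\) extends \(x\) to an affine basis of \((x,y)\).
Then \(y\) is counted with probability at most \((q/n)^{j-i}\), and there are at
most \(N(x,y')^i\) choices for its other entries. Consequently,
\[
 \bigl|\E[(Y)_j]-(q\lambda)^j\bigr|
 \le(q\lambda)^j\Pr_y[(x,y)\text{ is affinely dependent}]
 +\sum_{i=1}^j\binom ji(q\lambda)^{j-i}\,\E_{y'}[N(x,y')^i],
\]
where \(y\in S^j\) and \(y'\in S^{j-i}\) are uniform. The right side does not
depend on \(b_1,\dots,b_q\). Apply Lemma~\ref{lem:sums}(c) and
Corollary~\ref{cor:moments} with \(d=qT+D\). Since \(d^D=2^{O(T)}\), the average
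of the right side over \(x\) is at most \(K^{-1+o(1)}\), uniformly in \(j\).

The Bonferroni inequalities and Taylor's theorem give
\[
 \Bigl|\Pr[Y=0]-\sum_{j<D}\frac{(-1)^j\E[(Y)_j]}{j!}\Bigr|\le\frac{\E[(Y)_D]}{D!},
 \qquad
 \Bigl|e^{-q\lambda}-\sum_{j<D}\frac{(-q\lambda)^j}{j!}\Bigr|\le\frac{(q\lambda)^D}{D!}.
\]
The average error is therefore at most
\(2(q\lambda)^D/D!+K^{-1+o(1)}+O(1/n)=O(T^{-2})\).
\end{proof}

\subsection{Dependent families of buckets}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Call a tuple \((A_1,\dots,A_q,A)\) of sets \emph{feasible} if \(R_q\) counts it
for at least one linear map. Fix a feasible tuple, and put
\(W=W_{A_1}+\dots+W_{A_q}\). The image of \(A\) modulo \(W\) has an affine basis
of size \(T-j\), where \(1\le j<T\) because the whole family is not free. The
probability that all \(q+1\) sets are buckets is at most
\begin{equation}\label{eq:prob}
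 n^{-\dim(W+W_A)}=n^{-q(T-1)-(T-j-1)}.
\end{equation}

A \emph{description} of the tuple is a sequence \(z=(x,y)\in S^{qT+T-j}\), where
\(x\) lists \(A_1,\dots,A_q\) in consecutive blocks, and \(y\) lists keys of
\(A\) that form an affine basis for its image modulo \(W\). There are at least
\(T!^q(T-j)!\) descriptions. Any linear map for which the sets are buckets is
constant on \(\operatorname{aff}(y)+W\). Hence
\(A=S\cap(\operatorname{aff}(y)+W)\), and a description determines the tuple.

Each of the \(j\) keys of \(A\) outside \(y\) equals \(z_I\) for some \(I\) that
has an even number of positions in every block of \(x\) and an odd number of
positions in \(y\). Choose one such \(I\) for each of these keys. None of them
is a singleton, so they belong to \(\I(z)\), and \(N(z)\ge j\).

\medskip
\emph{Tuples with \(j\le T/2\) or with no paired description.}
By Lemma~\ref{lem:paired} and \eqref{eq:prob}, their contribution to
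\(\E[R_q]\) is at most
\[
 \sum_{j=1}^{T-1}\Lambda^q\frac{n\lambda^{T-j}}{(T-j)!}\,T^{-j}K^{-\delta+o(1)}
 \le K^{-\delta+o(1)}\Lambda^{q+1}.
\]

\medskip
\emph{Tuples with \(j>T/2\) and a paired description.}
Let \(z\) be paired through the indices \(a,b\), and put \(w=z_a+z_b\). The
\(j\) chosen sets have the form \(\{a,b,i\}\), with distinct indices \(i\).

If an even number of the positions \(a,b\) belonged to \(y\), then every \(i\)
would belong to \(y\), giving \(j\le T-j\). So we may assume that \(b\) belongs
to \(y\) and \(a\) belongs to the block of some \(A_f\). In particular
\(q\ge1\). By parity, every \(i\) belongs to that same block. Thus
\(A\cap(A_f+w)\) contains \(z_b\) and all \(j\) keys of \(A\) outside \(y\).
This intersection lies in one coset of \(W\), so it contains no second entry of
\(y\). Its size is therefore exactly \(j+1\). Put \(g=T-j-1\). Then \(g<T/2\),
and \(g\ge1\) because \(A\ne A_f+w\).

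For a linear map \(h\) under which \(A_f\) and \(A\) are buckets, their bins
differ by \(h(w)\). Hence, if \(v\) lies in one of these two sets and \(v+w\) is
a key, then \(v+w\) lies in the other. It follows that
\[
 A_f=G\cup G_1,\qquad A=(G+w)\cup G_2,
\]
where \(G\subseteq S\cap(S+w)\) has size \(T-g\), and
\(G_1,G_2\subseteq S\setminus(S+w)\) have size \(g\).

We now sum \eqref{eq:prob} over \(f\), the other \(q-1\) sets, and
\(w,g,G,G_1,G_2\). Writing \(r=r(w)\), the contribution is at most
\[
 q\Lambda^{q-1}\sum_w\sum_{1\le g<T/2}
 \frac{(rm)^{T-g}}{(T-g)!}\cdot\frac{((1-r)m)^{2g}}{g!^2}\,n^{1-T-g}
 \le q\Lambda^q\sum_wr^{T/2}\sum_{g\ge1}\frac{(\lambda T(1-r)^2)^g}{g!^2}.
\]
Let \(\theta=T(1-r)\). We have \(r^{T/2}\le r^{T/4}e^{-\theta/4}\), and
\(\sum_{g\ge1}\xi^{2g}/g!^2\le\xi^2e^{2\xi}\) for \(\xi\ge0\). So the term of
\(w\) in the last sum is at most
\[
 r^{T/4}\,\frac{\lambda\theta^2}T
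 \exp\Bigl(-\frac\theta4+2\theta\sqrt{\lambda/T}\Bigr).
\]
Once \(2\sqrt{\lambda/T}\le1/8\), this is \(O(r^{T/4}/T)\), uniformly in
\(\theta\). Summing over \(w\) gives \(q\cdot O(\sigma\Lambda^q/T)\).
\end{proof}

\section{Hamming balls and the list size of random linear codes}\label{app:ball}

Let \(|x|\) denote Hamming weight, and let \(S=\{x\in\F_2^u:|x|\le pu\}\). The
bucket \((x+\ker h)\cap S\) is a translate of the set of words of \(\ker h\)
within distance \(pu\) of \(x\). So \(\M(S,h)\) is the list size, at radius
\(pu\), of the code defined by \(\ell\) uniformly random parity checks.

\begin{corollary}[List size at the Hamming bound]\label{cor:ball}
Fix \(0<p<1/2\). Let \(S\) be the ball above, let \(m=|S|\), and let
\(n=2^\ell\) with \(\ell=\log m+O(1)\). As \(u\to\infty\),
\[
 d_{\mathrm{TV}}\bigl(\M(S,h),M_{m,n}\bigr)\to0,
 \qquad
 \E[\M(S,h)]-\E[M_{m,n}]\to0.
\]
\end{corollary}

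\begin{proof}
We first show that there is \(\theta=\theta(p)<1\) such that, for large \(u\)
and all \(w\),
\begin{equation}\label{eq:decay}
 r(w)\le\theta^{|w|}.
\end{equation}
Let \(w\ne0\). The map \(x\mapsto x+w\) pairs up the points of \(S\cap(S+w)\),
and in each pair some point has at least \(|w|/2\) ones on the support of \(w\).
For uniform \(x\in S\), conditioned on \(|x|\), the number of these ones is
hypergeometric with \(|w|\) draws and mean at most \(p|w|\). Hoeffding's
inequality for sampling without replacement~\cite{Hoe63} gives
\[
 r(w)\le2\exp\bigl(-2(1/2-p)^2|w|\bigr).
\]
This proves \eqref{eq:decay} when \(|w|\) exceeds a constant depending on \(p\).

Now let \(|w|\) be at most that constant. The sizes of successive spheres in
\(S\) grow by a factor of at least \((1-p)/p\). So, with probability bounded
away from zero, \(x\) has weight \(\lfloor pu\rfloor\) and vanishes on the
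support of \(w\). In that case \(x+w\notin S\). Thus \(r(w)\) is bounded away
from \(1\), and \eqref{eq:decay} follows after increasing \(\theta\).

It remains to check \eqref{eq:universal}. Note that \(\ell=\Theta(u)\). By
\eqref{eq:decay} and \(\sum_wr(w)=m\),
\[
 \frac1K=\frac1m\sum_wr(w)^2
 \le\frac{|\{w:|w|\le pu/2\}|}{m}+\theta^{pu/2}=2^{-\Omega(u)}.
\]
Moreover, \(\sum_wr(w)^j\le(1+\theta^j)^u\) for every \(j>0\). This is at most
\(K^{1/8}\) when \(j\) is a large enough constant, and it tends to \(1\) when
\(j=\sqrt\ell\). Theorem~\ref{thm:universal} now applies.
\end{proof}

\end{document}
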